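# A Short Proof for Friend-or-Foe Q-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof that friend-or-foe Q-learning converges, and that it learns equilibrium values in games with adversarial or coordination equilibria. Once all future sampling noise is added to the learner's error, the result is controlled by a single number that decreases to zero. No theorem of stochastic approximation or game theory is used.

## 1. Introduction

In a general-sum Markov game, a reinforcement learner has to make some assumption about the other players. Friend-or-foe Q-learning (FFQ; Littman, 2001) assumes that some of them work to raise its payoff and the rest work to lower it. Littman's main result (his Theorems 5 and 6) is that FFQ converges in every game, and that its limit is the Q function of a Nash equilibrium when the game has an equilibrium of the matching type.

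That result rests on a chain of earlier ones. Littman (2001) deduced convergence from that of minimax-Q (Littman, 1994). Littman and Szepesvári (1996) had obtained the latter from a comparison theorem for asynchronous processes, whose hypothesis is in turn verified by stochastic approximation. To identify the limit, Littman used the minimax theorem and a correspondence between Markov games and one-stage games (Filar & Vrieze, 1997).

This paper replaces the whole chain with a direct argument. It covers any number of players, any assignment of friends and foes, history-dependent play and learning rates, and random payoffs of bounded variance. Two textbook facts are assumed:

- **Contraction principle.** A contraction of $\mathbb{R}^d$ in the maximum norm has exactly one fixed point.
- **Martingale convergence** (Williams, 1991, Section 12.1). If $\xi_t$ are martingale differences with $\sum_t E[\xi_t^2]<\infty$, then $\sum_t \xi_t$ converges with probability one.

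### 1.1 Definitions

A *Markov game* has a finite state set $S$, finite action sets $A_1,\ldots,A_n$, and a discount factor $0\le\gamma<1$. Joint action $a$ in state $s$ gives player $j$ expected payoff $R_j(s,a)$ and leads to state $s'$ with probability $T(s,a,s')$. A *policy* assigns a distribution over a player's actions to each state, and a *profile* $\pi$ lists a policy for each player. The *value* $v_j(s;\pi)$ is player $j$'s expected discounted payoff from $s$. A distribution written in place of an action denotes an expectation, and $\|\cdot\|$ is the maximum norm.

Write $\pi_{-j}$ for the policies of everyone but $j$. A profile $\pi$ is a *Nash equilibrium* if, for all players $j$, states $s$, and profiles $\rho$,

$$v_j(s;\rho_j,\pi_{-j})\le v_j(s;\pi). \tag{1}$$

A Nash equilibrium is *adversarial* if, for all $j$, $s$, and $\rho$,

$$v_j(s;\pi)\le v_j(s;\pi_j,\rho_{-j}), \tag{2}$$

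and is a *coordination equilibrium* if, for all $j$, $s$, and $\rho$,

$$v_j(s;\rho)\le v_j(s;\pi). \tag{3}$$

The *backup* of a function $f:S\to\mathbb{R}$ is

$$(B_jf)(s,a)=R_j(s,a)+\gamma\sum_{s'}T(s,a,s')f(s'),$$

and the *Q function* of a profile is $Q_j^\pi=B_jv_j(\cdot\,;\pi)$. However the players choose their actions, play from $s_0=s$ satisfies

$$E\sum_{t\ge0}\gamma^tR_j(s_t,a_t)=f(s)+\sum_{t\ge0}\gamma^t\,E\big[(B_jf)(s_t,a_t)-f(s_t)\big]. \tag{4}$$

Indeed, $E[(B_jf)(s_t,a_t)]=E[R_j(s_t,a_t)+\gamma f(s_{t+1})]$, so the terms in $f$ telescope.

One could instead define the three kinds of equilibria state by state, in the one-stage games with payoffs $Q_j^\pi(s,\cdot)$. By Equation 4 with $f=v_j(\cdot\,;\pi)$, those definitions imply the ones above, so the results here cover both.

### 1.2 The Learning Rule

Fix a learner $i$ and drop its subscript from $R$, $v$, and $B$. Let $X$ be the set of joint actions of the learner and its friends, and $Y$ that of its foes (a single point if there are none). A *table* $Q$ holds a number for each *entry* $u=(s,a)$, where $a\in X\times Y$. FFQ evaluates a state by

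$$V_Q(s)=\max_{p\in\Pi}\,\min_{y\in Y}\,Q(s,p,y). \tag{5}$$

Here $\Pi$ may be the set of all distributions on $X$ or the set of product distributions; the proofs apply to either. In *Foe-Q*, every other player is a foe and the two sets coincide. In *Friend-Q*, every other player is a friend. Both sets then give $V_Q(s)=\max_aQ(s,a)$, and we take the product distributions.

The initial table $Q_0$ is arbitrary. At step $t$, the learner observes an entry $u_t$, a payoff $r_t$, and a next state $s'_t$. Its learning rates $\alpha_t(u)$ are nonnegative and vanish for $u\ne u_t$. It sets

$$Q_{t+1}(u)=(1-\alpha_t(u))\,Q_t(u)+\alpha_t(u)\big(r_t+\gamma V_{Q_t}(s'_t)\big). \tag{6}$$

Let $\mathcal F_t$ be the history up to and including the choice of $u_t$ and $\alpha_t$, just before $r_t$ and $s'_t$ are drawn. The standard assumptions are as follows.

**Condition S:** Given $\mathcal F_t$, the state $s'_t$ has distribution $T(u_t,\cdot)$, and $r_t$ has mean $R(u_t)$ and variance at most a fixed constant.

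**Condition L:** With probability one, $\sum_t\alpha_t(u)=\infty$ and $\sum_t\alpha_t(u)^2<\infty$ for every entry $u$.

Condition L is the usual one (Jaakkola et al., 1994). It has to be imposed entry by entry, because an entry that is never visited keeps its initial value. Nothing else is assumed about how anyone plays during learning.

## 2. The Averaging Argument

This section reviews the existing route to convergence. It starts from the following observation, essentially due to Shapley (1953), which the new proof also uses.

**Proposition 1** *For all tables $Q$ and $Q'$,*

$$\|V_Q-V_{Q'}\|\le\|Q-Q'\|. \tag{7}$$

*Consequently, exactly one table $Q^*$ satisfies $Q^*=BV^*$, where $V^*=V_{Q^*}$.*

**Proof:** We have $Q(s,p,y)\le Q'(s,p,y)+\|Q-Q'\|$ for all $s$, $p$, and $y$. Minimizing over $y$, maximizing over $p$, and then exchanging $Q$ and $Q'$ gives Equation 7. Hence $Q\mapsto BV_Q$ is a contraction with factor $\gamma$. ■

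Littman and Szepesvári (1996) next introduce an imaginary learner that follows Equation 6 with $V^*$ in place of $V_{Q_t}$. Each of its entries is a running average, and a Robbins–Monro theorem shows that these averages converge to $Q^*$. A second argument shows that the real learner tracks the imaginary one. In the journal version (Szepesvári & Littman, 1999), that argument treats an unperturbed process, proves a rescaling lemma, and then restores the perturbation.

This route needs two convergence theorems for recursions, one stochastic and one asynchronous. The next section analyzes just one recursion, and does so without probability.

## 3. Friend-or-Foe Q-learning

Measure the sampling noise at step $t$ against the fixed point:

$$w_t=r_t+\gamma V^*(s'_t)-Q^*(u_t).$$

The next proposition is the only probabilistic step in the convergence proof.

**Proposition 2** *Under Conditions S and L, the series $\sum_t\alpha_t(u)w_t$ converges for every entry $u$ with probability one.*

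**Proof:** Condition S and $Q^*=BV^*$ give $E[w_t\mid\mathcal F_t]=0$. Since $V^*$ and $Q^*$ are fixed, $E[w_t^2\mid\mathcal F_t]\le K$ for some constant $K$. For a positive integer $M$, let $b_t=\alpha_t(u)$ if $\sum_{k\le t}\alpha_k(u)^2\le M$, and $b_t=0$ otherwise. The $b_tw_t$ are martingale differences with $\sum_tE[b_t^2w_t^2]\le KM$, so their sum converges with probability one. By Condition L, almost every run has an $M$ for which $b_t=\alpha_t(u)$ for all $t$. ■

Because the series converges, the total noise still to come is a well-defined number. The idea is to add it to the error in advance, so that nothing is disturbed when it arrives.

**Theorem 3** (Littman's Theorem 5) *Under Conditions S and L, in any game and for any assignment of friends and foes, $Q_t\to Q^*$ with probability one.*

**Proof:** Fix a run on which Condition L and the conclusion of Proposition 2 hold. Define

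$$Z_t(u)=\sum_{k\ge t}\alpha_k(u)w_k,\qquad D_t=Q_t-Q^*+Z_t.$$

Tails of a convergent series vanish, so $Z_t\to0$, and it suffices to show $D_t\to0$.

Put $e_t=\gamma\big(V_{Q_t}(s'_t)-V^*(s'_t)\big)$. Suppressing the argument $u$, Equation 6 reads

$$Q_{t+1}-Q^*=(1-\alpha_t)(Q_t-Q^*)+\alpha_t(e_t+w_t).$$

Adding $Z_{t+1}=Z_t-\alpha_tw_t$ cancels $w_t$:

$$D_{t+1}=(1-\alpha_t)D_t+\alpha_t(e_t+Z_t). \tag{8}$$

Let $\beta=(1+\gamma)/2<1$ and

$$m_t=\max\Big\{\|D_t\|,\ \frac{4}{1-\gamma}\sup_{k\ge t}\|Z_k\|\Big\}.$$

By Equation 7, $|e_t+Z_t(u)|\le\gamma\|D_t\|+2\|Z_t\|\le\beta m_t$. The learning rates tend to zero, so take any $N$ from which on they are at most 1. For $t\ge N$, Equation 8 gives

$$|D_{t+1}(u)|\le(1-\alpha_t(u))\,|D_t(u)|+\alpha_t(u)\,\beta m_t. \tag{9}$$

The right side is at most $m_t$, so $m_{t+1}\le m_t$. Thus $m_t$ has a finite limit $m\ge0$.

Now replace $m_t$ by its upper bound $m_N$ in Equation 9, subtract $\beta m_N$, and iterate:

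$$|D_t(u)|-\beta m_N\le m_N\prod_{k=N}^{t-1}(1-\alpha_k(u)).$$

The product tends to zero because $\sum_k\alpha_k(u)=\infty$. There are finitely many entries and $Z_t\to0$, so $m\le\beta m_N$. Letting $N\to\infty$ gives $m\le\beta m$. Hence $m=0$ and $D_t\to0$. ■

It remains to identify the limit. Call $\mu:S\to\Pi$ *greedy* if each $\mu(s)$ attains the maximum in Equation 5 for $Q^*$. A greedy policy exists because $\Pi$ is compact.

**Theorem 4** (Littman's Theorem 6) *Suppose that $\pi$ is an adversarial equilibrium and the learner runs Foe-Q, or that $\pi$ is a coordination equilibrium and the learner runs Friend-Q. Then $Q^*=Q_i^\pi$. Under Conditions S and L, the learner therefore converges to $Q_i^\pi$ with probability one, however the others play.*

**Proof:** Split $\pi$ into the part $\pi_X$ played by the learner's side and the part $\pi_Y$ played by the foes. In both cases,

$$v(s;\mu,\pi_Y)\le v(s;\pi)\le v(s;\pi_X,\nu) \tag{10}$$

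for all $\mu:S\to\Pi$ and $\nu:S\to Y$. For Foe-Q, these are Equations 1 and 2. For Friend-Q, the first is Equation 3 and the second is an equality.

Take $\mu$ greedy, and let $\nu(s)$ minimize $Q^*(s,\pi_X(s),y)$ over $y$. By Equation 5, for all $s$ and $y$,

$$Q^*(s,\pi_X(s),\nu(s))\le V^*(s)\le Q^*(s,\mu(s),y). \tag{11}$$

Apply Equation 4 with $f=V^*$, so that $Bf=Q^*$. By Equation 11, every term of the sum on its right side is nonnegative under $(\mu,\pi_Y)$ and nonpositive under $(\pi_X,\nu)$. Therefore

$$V^*(s)\le v(s;\mu,\pi_Y)\le v(s;\pi)\le v(s;\pi_X,\nu)\le V^*(s).$$

So $V^*=v(\cdot\,;\pi)$, and applying $B$ gives $Q^*=Q_i^\pi$. The last claim follows from Theorem 3. ■

Only Equation 10 was used. The same conclusion thus holds for any mixture of friends and foes, and any profile that satisfies Equation 10 for that mixture.

The guarantee on Foe-Q's policy comes from the same calculation and needs no equilibrium.

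**Theorem 5** (Littman's Theorem 7) *In any game, a Foe-Q learner that follows a greedy policy from state $s$ has expected discounted payoff at least $V^*(s)$. This holds even if its foes use the history and correlate their actions with one another.*

**Proof:** Moves are simultaneous, so given the history and the foes' current actions, the learner's action has distribution $\mu(s_t)$. By the second inequality of Equation 11, every term of the sum on the right side of Equation 4, with $f=V^*$, is nonnegative. ■

## 4. Examples

Two small games show what the proof must use and what it avoids.

First, take one state, one action, $\gamma=0$, and $\alpha_t=1/(t+1)$, with independent payoffs of common mean and bounded variance. Then $Q_t$ is the sample mean, and Theorem 3 is the strong law of large numbers. Any proof therefore needs some probabilistic input, and Proposition 2 is the same input that appears in Kolmogorov's proof of that law. If the payoffs are fair coin flips, the error $|Q_t-Q^*|$ increases infinitely often with probability one. The quantity $m_t$ never increases, which is possible because it depends on the future.

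Second, take a one-stage game with three players and actions $\{0,1\}$. Player 1 receives $-1$ if $a_2=a_3\ne a_1$ and $0$ otherwise. Its Foe-Q value is $-1/2$. If the foes choose action 1 independently, with probabilities $b$ and $c$, player 1 can obtain

$$-\min\{bc,\,(1-b)(1-c)\}\ge-1/4.$$

So a proof that applies the minimax theorem to the team of foes must allow them correlated policies. The proof of Theorem 4 needs only a deterministic reply $\nu$.

## 5. Discussion

The theorems above are Littman's, and each ingredient of the proof has a history. Measuring noise at the fixed point underlies the argument of Littman and Szepesvári (1996), and is the "effective noise" of Wainwright (2019). Adding future noise to an iterate is a known device in stochastic approximation, a form of the perturbed-state method (Kushner & Yin, 2003). The step $m\le\beta m_N$ condenses the usual argument for asynchronous contractions (Bertsekas & Tsitsiklis, 1989). Equation 4 is the standard verification identity of dynamic programming, and its use for games follows Shapley (1953).

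What this paper contributes is their combination in Equation 8 and the monotone quantity $m_t$. Noise measured at the fixed point has bounded variance whatever the iterates do, so its tail sum exists before anything is known about them. Adding that tail makes an averaging theorem unnecessary, and the monotonicity of $m_t$ then gives boundedness and convergence together. The closest earlier proofs compare as follows.

**comparison with a second learner:** The proof reviewed in Section 2 requires an auxiliary recursion, a theorem that it converges, and a comparison theorem. Here the first two are replaced by the fact that the tails of a convergent series vanish. The third shrinks to the lines from Equation 9 on.

**shrinking bounds:** Tsitsiklis (1994) and Jaakkola et al. (1994) measure noise at the current table, so its variance depends on the iterates. They use an averaging result, a rescaling argument to control the size of the iterates, and a succession of smaller error bounds. Bounded payoffs make the rescaling unnecessary, but the other two steps remain. The recent treatment of Q-learning by Belomestny et al. (2026) also starts from martingale convergence. Its noise lemma assumes a bounded process and passes from the noise series to reweighted sums, neither of which is needed here.

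**action replay:** Watkins and Dayan (1992), and the elementary account by Regehr and Ayoub (2021), treat a single agent. They build an auxiliary decision process from the run and show that it approaches the true one. This step again invokes a Robbins–Monro theorem.

**finite-time bounds:** Wainwright (2019) gives a short deterministic sandwich for the error, but with a single learning rate shared by all entries. Lee (2023) analyzes minimax-Q with independent samples and a constant rate. These results give rates of convergence, but do not cover the arbitrary play allowed in Theorem 3.

## 6. Conclusions

All three of Littman's guarantees for FFQ follow from the contraction principle, the convergence of one martingale series per entry, and two exact identities. Equation 8 cancels the sampling noise, and Equation 4 identifies the limit.

The convergence proof uses nothing about $V_Q$ except Equation 7. It therefore also proves the convergence of ordinary Q-learning, of minimax-Q, and of any rule of the same form whose state evaluation is a non-expansion. It gives no rate of convergence. Like the original result, it does not promise equilibrium values in games where no equilibrium satisfies Equation 10.

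## References

Belomestny, D., Gasnikov, A., Gladin, E., Naumov, A., Rubtsov, A., Sapronov, Y., Tiapkin, D., & Yudin, N. (2026). Mathematical methods of reinforcement learning. arXiv:2607.06935.

Bertsekas, D. P., & Tsitsiklis, J. N. (1989). *Parallel and distributed computation: Numerical methods.* Prentice-Hall.

Filar, J., & Vrieze, K. (1997). *Competitive Markov decision processes.* Springer-Verlag.

Jaakkola, T., Jordan, M. I., & Singh, S. P. (1994). On the convergence of stochastic iterative dynamic programming algorithms. *Neural Computation*, *6*, 1185–1201.

Kushner, H. J., & Yin, G. G. (2003). *Stochastic approximation and recursive algorithms and applications.* Springer. 2nd edition.

Lee, D. (2023). Finite-time analysis of minimax Q-learning for two-player zero-sum Markov games: Switching system approach. arXiv:2306.05700.

Littman, M. L. (1994). Markov games as a framework for multi-agent reinforcement learning. *Proceedings of the Eleventh International Conference on Machine Learning* (pp. 157–163).

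Littman, M. L. (2001). Friend-or-foe Q-learning in general-sum games. *Proceedings of the Eighteenth International Conference on Machine Learning* (pp. 322–328).

Littman, M. L., & Szepesvári, C. (1996). A generalized reinforcement-learning model: Convergence and applications. *Proceedings of the Thirteenth International Conference on Machine Learning* (pp. 310–318).

Regehr, M. T., & Ayoub, A. (2021). An elementary proof that Q-learning converges almost surely. arXiv:2108.02827.

Shapley, L. S. (1953). Stochastic games. *Proceedings of the National Academy of Sciences*, *39*, 1095–1100.

Szepesvári, C., & Littman, M. L. (1999). A unified analysis of value-function-based reinforcement-learning algorithms. *Neural Computation*, *11*, 2017–2060.

Tsitsiklis, J. N. (1994). Asynchronous stochastic approximation and Q-learning. *Machine Learning*, *16*, 185–202.

Wainwright, M. J. (2019). Stochastic approximation with cone-contractive operators: Sharp $\ell_\infty$-bounds for Q-learning. arXiv:1905.06265.

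Watkins, C. J. C. H., & Dayan, P. (1992). Q-learning. *Machine Learning*, *8*, 279–292.

Williams, D. (1991). *Probability with martingales.* Cambridge University Press.
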